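\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Norm#1{\left\| #1 \right\|}
\def\Lap{\mathcal{L}}
\def\Cset{\mathcal{C}}
\def\E{\mathcal{E}}
\def\Rob{\mathcal{R}}
\def\Ekin{\E_{\mathrm{kin}}}
\def\Emet{\E_{\mathrm{met}}}
\def\f{\mathfrak{f}}
\def\arb{\mathfrak{a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How many trees make a robust transportation network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We study transportation networks that minimize the Hu--Cai energy with a concave metabolic cost
of exponent $0<\gamma<1$, subject to a lower bound on their Fiedler number.
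Without this robustness constraint the optimal networks are loop-free.
We ask how many loop-free graphs are needed to assemble an optimal network when the constraint is present.
We prove that every global minimizer is a union of $O((1-\gamma)^{-3})$ loop-free graphs,
whatever the underlying graph, the edge lengths, the sources and the required robustness.
In particular, its number of edges is at most linear in the number $n$ of vertices.
The exponent $3$ is optimal: for all $n\geq 2$ and $0<\gamma<1$, the worst case over all data on $n$ vertices
requires $\min\{n,(1-\gamma)^{-3}\}$ loop-free graphs, up to absolute constant factors.
The upper bound follows from a general sparsity theorem for exact minimizers of a weighted $\ell^\gamma$ cost
under a lower bound on a sum of positive semidefinite matrices.
No bound independent of $n$ holds for local minimizers, or for $\gamma=1$.
\vspace{4mm}

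\section{Introduction}

The model of Hu and Cai \cite{HC} describes a transportation network, such as a system of blood vessels
or of leaf veins, by the conductivities of the edges of a given graph.
The conductivities minimize the sum of a pumping energy and a metabolic cost.
The latter is a power law with exponent $\gamma$, and the biologically relevant range is $\gamma\leq 1$.
For $\gamma<1$ the cost is concave, so that one thick channel is cheaper than two thin ones,
and every global minimizer is loop-free \cite{BHMR}.

Since a loop-free network is vulnerable to damage, Haskovec and Vyb\'\i ral \cite{HV} introduced into the model
the Fiedler number \cite{Fiedler} of the weighted graph as a measure of robustness.
They analyzed the convex case $\gamma=1$, with a multiple of the Fiedler number subtracted from the energy,
and their computations show the optimal graph filling up with edges as more robustness is demanded.
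For $\gamma<1$ their functional is in general unbounded from below, and they suggested
prescribing a lower bound on the Fiedler number instead.
In this constrained problem two effects compete: concavity concentrates the conductivity on few edges,
while the Fiedler number rewards spreading it over many.
This leads to the question of how far from a tree the demand for robustness can drive an optimal network.
We measure the distance by the arboricity, that is, the least number of loop-free graphs whose union is the network.

Our first result is that concavity prevails.
For $0<\gamma<1$, every global minimizer has arboricity at most $10^5(1-\gamma)^{-3}$,
regardless of the graph, the lengths, the sources and the required Fiedler number.
Hence an optimal robust network on $n$ vertices has $O(n/(1-\gamma)^3)$ edges.
This cannot be deduced from local optimality conditions.
Indeed, on a complete graph with Euclidean edge lengths and a sufficiently strong robustness requirement,
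the network that uses all edges with equal conductivities is a strict local minimizer for every $\gamma\leq 1$.
For $\gamma=1$ it is the unique global minimizer.

Our second result is that the cubic growth is real.
For all $n\geq 2$ and $0<\gamma<1$ we construct a graph on $n$ vertices, with suitable lengths and sources,
for which every global minimizer has arboricity at least $10^{-9}\min\{n,(1-\gamma)^{-3}\}$.
The worst-case arboricity is thus determined up to absolute constants in both parameters.
The same examples show that the bound on the number of edges has the right order
as long as $(1-\gamma)^{-3}\leq n\leq 2^{1/(250(1-\gamma))}$.
We have not tried to optimize the constants.

The closest earlier results come from spectral sparsification.
The theorem of Batson, Spielman and Srivastava \cite{BSS}, in the form given by
de Carli Silva, Harvey and Sato \cite{CHS}, produces a network with $O(n/\eta^2)$ edges that is optimal up to a factor $1+\eta$.
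See Lau and Zhou \cite{LZ} for applications of such methods to network design with linear costs.
These results do not bound the support of an exact minimizer,
which could contain a great many edges that together carry a tiny share of the cost.
They also suggest the exponent $2$, and we shall see that the bound $O((1-\gamma)^{-2})$ does hold for edges of comparable cost.
The third power arises because about $1/(1-\gamma)$ different scales can coexist in one minimizer.
Recently, Friedland \cite{Friedland} constructed sparsifiers by minimizing smooth barriers with a concave penalty
and using second variations. In our problem the functional is prescribed and the constraint is not smooth.
On the side of applications, Tovar et al.\ \cite{Tovar} minimized the mean effective resistance under a concave budget.
They observed a roughly linear number of edges for $n\leq 64$ and left open whether the number of edges per vertex stays bounded.
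Our upper bound covers their problem and gives a positive answer for its global minimizers.
It also covers the models with fluctuating sources of \cite{Corson,KSM}.

Section \ref{sec:model} sets up the constrained problem.
Section \ref{sec:structure} contains the upper bound, first for sums of positive semidefinite matrices and then for networks,
and the example of a dense local minimizer.
The lower bound is proved in Section \ref{sec:lower}.
The Appendix supplies the variant of the argument of \cite{BSS} that we use.

\section{The model}\label{sec:model}

Let $G=(V,E)$ be a connected simple graph with $n:=|V|\geq 2$ vertices.
Each edge $e=(i,j)$ has a given length $L_e>0$ and an unknown conductivity $C_e\geq 0$,
and we put $\Cset:=[0,\infty)^E$. An edge is called \emph{active} if $C_e>0$.
We write $\R^V_0$ for the space of vectors in $\R^V$ with zero sum, and fix a vector $S\in\R^V_0$ of sources and sinks.
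For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

For $y\in\R^E$, not necessarily nonnegative, the matrix Laplacian is
\[
   \Lap[y]:=\sum_{e\in E} y_e\, b_e b_e^T,
\]
where $b_e\in\R^V_0$ is the difference of the coordinate vectors of the two ends of $e$.
With $\widetilde C_e:=C_e/L_e$, the pressures $P\in\R^V$ solve the Kirchhoff law $\Lap[\widetilde C]P=S$.
Given $\nu>0$ and $0<\gamma\leq 1$, the energy of \cite{HC} is $\E:=\Ekin+\Emet$, where
\begin{equation}\label{eq:energy}
   \Ekin[C]:=\sum_{e=(i,j)\in E} C_e\frac{(P_i-P_j)^2}{L_e},
   \qquad
   \Emet[C]:=\frac{\nu}{\gamma}\sum_{e\in E} L_e C_e^\gamma,
\end{equation}
and $\Ekin[C]:=+\infty$ if the Kirchhoff law has no solution. In either case,
\begin{equation}\label{eq:dirichlet}
   \Ekin[C]=\sup_{x\in\R^V}\left(2S^Tx-x^T\Lap[\widetilde C]x\right).
\end{equation}
In particular, $\Ekin$ is convex. Throughout the paper we abbreviate
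\[
   \eps:=1-\gamma .
\]

\subsection{The robustness constraint}

The Fiedler number $\f[C]$ is the second smallest eigenvalue of $\Lap[C]$, that is,
\begin{equation}\label{eq:fiedler}
   \f[C]=\min\left\{x^T\Lap[C]x;\ x\in\R^V_0,\ \Norm{x}=1\right\}.
\end{equation}
For $\mu>0$ we consider the problem proposed in \cite[Section 4]{HV},
\begin{equation}\label{eq:P}
   \mbox{minimize } \E[C] \quad\mbox{over}\quad \Cset_\mu:=\{C\in\Cset;\ \f[C]\geq\mu\}.
\end{equation}
The set $\Cset_\mu$ is closed and nonempty, and the active edges of each of its elements connect $V$.
Thus $\E$ is continuous on $\Cset_\mu$. Its sublevel sets are bounded, so global minimizers exist.

\subsection{Arboricity}

\begin{definition}
The arboricity $\arb[C]$ of $C\in\Cset$ is the least number of loop-free graphs
into which the active edges of $C$ can be partitioned.
\end{definition}

Clearly $\arb[C]\leq n$. Let $E_C(U)$ denote the set of active edges with both ends in $U\subseteq V$.
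The theorem of Nash-Williams \cite{NW} states that
\begin{equation}\label{eq:NW}
   \arb[C]=\max_{U\subseteq V,\ |U|\geq 2}\left\lceil\frac{|E_C(U)|}{|U|-1}\right\rceil .
\end{equation}
A bound on the arboricity therefore says that every part of the network is sparse.

\section{Structure of optimal robust networks}\label{sec:structure}

By \eqref{eq:dirichlet} and \eqref{eq:fiedler}, enlarging the two Laplacians $\Lap[C]$ and $\Lap[\widetilde C]$
in the order $\succeq$ cannot increase the pumping energy or decrease the Fiedler number.
This is all we shall use about these two quantities, so we begin with a statement about matrices.

\subsection{Sums of positive semidefinite matrices with concave cost}

The first lemma says that pruning a family of cheap terms saves the fraction $\eps$ of their cost, up to an additive error,
provided that a reserve matrix $R$ is available to repair the damage.

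\begin{lemma}\label{lem:prune}
Let $0<\gamma<1$ and $t>0$. Let $(A_e)_{e\in F}$ be a finite family of positive semidefinite matrices
with weights $0<w_e\leq t$, and let $R$ be positive definite. Put
\[
   W:=\sum_{e\in F}w_e,\qquad \phi:=\sum_{e\in F}\tr(A_eR^{-1}).
\]
Then there is $x\in[0,\infty)^F$ such that
\[
   R+\sum_{e\in F}x_eA_e\succeq\sum_{e\in F}A_e
   \qquad\mbox{and}\qquad
   \sum_{e\in F}w_ex_e^\gamma\leq\gamma W+9t\phi .
\]
\end{lemma}

\begin{proof}
If $\phi\leq 1$, then $R\succeq\sum_{e\in F} A_e$ and we take $x=0$.
Otherwise let $k:=\lceil 2\phi/\eps\rceil$, so that $\eps k\leq 3\phi$ and $k-2\phi\geq\gamma k>0$.
We apply Lemma \ref{lem:barrier} of the Appendix with $q_e:=w_e/W$ and $B_e:=A_e/q_e$.
It gives nonnegative integers $k_e$ with sum $k$ such that the first inequality holds for
\[
   x_e:=\frac{k_e}{\gamma k\, q_e}=\frac{k_eW}{\gamma k\,w_e}.
\]
We have $k_e^\gamma\leq k_e$ and $\gamma^{-\gamma}=(1+\eps/\gamma)^\gamma\leq 3^\eps$. Together with Young's inequality, this yields
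\[
   \sum_{e\in F}w_ex_e^\gamma
   =\Bigl(\frac{W}{\gamma k}\Bigr)^{\gamma}\sum_{e\in F}w_e^\eps k_e^\gamma
   \leq W^\gamma(3tk)^\eps
   \leq\gamma W+3\eps tk
   \leq\gamma W+9t\phi . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $0<\gamma<1$. Let $A_1,\dots,A_m$ be positive semidefinite matrices whose sum has rank $d$, and let $w_1,\dots,w_m>0$.
Assume that for all $x\in[0,\infty)^m$,
\begin{equation}\label{eq:optimal}
   \sum_{e=1}^m x_eA_e\succeq\sum_{e=1}^m A_e
   \quad\Longrightarrow\quad
   \sum_{e=1}^m w_ex_e^\gamma\geq\sum_{e=1}^m w_e .
\end{equation}
Then $m\leq 4\cdot 10^4\, d\,(1-\gamma)^{-3}$.
\end{theorem}

The weights $w_e$ may range over arbitrarily many orders of magnitude.
We shall prune all terms whose weight is below a threshold $t$, and build the reserve by reinforcing each term
in proportion to $(t/w_e)^p$. For $1<p<1/\gamma$ this is cheap on both sides of the threshold.
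Since the reserves for different thresholds are multiples of a single matrix,
the dimension is counted only once when we integrate over $t$.

\begin{proof}
If $d=0$, then \eqref{eq:optimal} with $x=0$ gives $m=0$.
Otherwise we restrict all matrices to the range of their sum, which is then a positive definite $d\times d$ matrix.
By the power mean inequality, if \eqref{eq:optimal} holds for some $\gamma<1/2$, then it holds for the exponent $1/2$.
As $8\cdot 4608<4\cdot 10^4$, it is enough to prove that
\begin{equation}\label{eq:goal}
   m\leq 4608\,d\,\eps^{-3}\qquad\mbox{for } 1/2\leq\gamma<1 .
\end{equation}

We set
\[
   p:=\frac{2}{1+\gamma},\qquad \delta:=\Bigl(\frac{\eps^2}{8}\Bigr)^{1/\gamma}<1,
   \qquad B:=\sum_{e=1}^m w_e^{-p}A_e ,
\]
and note that $p-1=1-p\gamma=\eps/(1+\gamma)\geq\eps/2$. For $t>0$ let
\[
   z_e(t):=\delta\Bigl(\frac{t}{w_e}\Bigr)^p,\qquad
   R_t:=\sum_{e=1}^m z_e(t)A_e=\delta t^pB,\qquad
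   F_t:=\{e;\ w_e\leq t\}.
\]
Apply Lemma \ref{lem:prune} to $F_t$ and $R_t$, and denote by $W_t$, $\phi_t$ and $x$ the corresponding quantities.
The vector with entries $x_e+z_e(t)$ for $e\in F_t$ and $1+z_e(t)$ for $e\notin F_t$
satisfies the matrix inequality in \eqref{eq:optimal}, so its cost is at least $\sum_e w_e$.
Using $(x+z)^\gamma\leq x^\gamma+z^\gamma$ on $F_t$ and $(1+z)^\gamma\leq 1+z$ elsewhere, we obtain
\begin{equation}\label{eq:threshold}
   \eps W_t\leq 9t\phi_t+\sum_{e\in F_t}w_ez_e(t)^\gamma+\sum_{e\notin F_t}w_ez_e(t).
\end{equation}

We integrate \eqref{eq:threshold} over $(0,\infty)$ against $dt/t^2$. The first two terms give
\begin{align*}
   \int_0^\infty W_t\,\frac{dt}{t^2}&=\sum_{e=1}^m w_e\int_{w_e}^\infty\frac{dt}{t^2}=m,\\
   \int_0^\infty \phi_t\,\frac{dt}{t}&=\frac1\delta\sum_{e=1}^m\tr(A_eB^{-1})\int_{w_e}^\infty\frac{dt}{t^{1+p}}
      =\frac{\tr(BB^{-1})}{\delta p}\leq\frac{d}{\delta}.
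\end{align*}
To the remaining two terms, each index $e$ contributes
\[
   \int_{w_e}^\infty w_ez_e(t)^\gamma\,\frac{dt}{t^2}+\int_0^{w_e}w_ez_e(t)\,\frac{dt}{t^2}
   =\frac{\delta^\gamma}{1-p\gamma}+\frac{\delta}{p-1}
   \leq\frac{4\delta^\gamma}{\eps}=\frac{\eps}{2}.
\]
Hence $\eps m\leq 9d/\delta+\eps m/2$, that is,
\[
   m\leq\frac{18\,d}{\eps\delta}=\frac{144\,d}{\eps^3}\Bigl(\frac{8}{\eps^2}\Bigr)^{\eps/\gamma}.
\]
The function $2\eps\log(8/\eps^2)$ is increasing on $(0,1/2]$, so the last factor is at most $32$.
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:onescale}
Property \eqref{eq:optimal} is inherited by subfamilies, and a subfamily $F$ with $t/2\leq w_e\leq t$ has only $O(d/\eps^2)$ members.
Indeed, we may again assume $\gamma\geq 1/2$ and work on the range of $\sum_{e\in F}A_e$.
Lemma \ref{lem:prune} with $R:=\eta\sum_{e\in F}A_e$ and $\eta^\gamma=\eps/2$ gives $\eps W\leq 9td/\eta+\eps W/2$,
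and so $|F|\leq 36\,d/(\eps\eta)\leq 288\,d/\eps^2$.
To reach the order $d/\eps^3$, the weights must therefore occupy at least of the order of $1/\eps$ dyadic scales.
\end{remark}

\subsection{Global minimizers are unions of few loop-free graphs for $\gamma<1$}

We call a functional $\Rob:\Cset\to\R\cup\{+\infty\}$ \emph{monotone} if $\Rob[C']\leq\Rob[C]$ whenever
both $\Lap[C']\succeq\Lap[C]$ and $\Lap[\widetilde{C'}]\succeq\Lap[\widetilde C]$.

\begin{theorem}\label{thm:upper}
Let $0<\gamma<1$ and let $C$ be a global minimizer of \eqref{eq:P}, for arbitrary $G$, $L$, $S$, $\nu$ and $\mu$. Then
\begin{equation}\label{eq:upper}
   |E_C(U)|\leq\frac{8\cdot 10^4}{(1-\gamma)^3}\,(|U|-1)\quad\mbox{for all } \emptyset\neq U\subseteq V,
   \qquad\mbox{and}\qquad
   \arb[C]\leq\frac{10^5}{(1-\gamma)^3}.
\end{equation}
The same holds for every global minimizer of $\Emet+\Rob$ on $\Cset$, where $\Rob$ is monotone and not identically $+\infty$.
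\end{theorem}

\begin{proof}
The functional that equals $\Ekin$ on $\Cset_\mu$ and $+\infty$ elsewhere is monotone by \eqref{eq:dirichlet} and \eqref{eq:fiedler}.
It thus suffices to treat a general $\Rob$. Fix $U$, and for $e\in E_C(U)$ put
\[
   w_e:=L_eC_e^\gamma,\qquad
   A_e:=\begin{pmatrix} C_e\,b_eb_e^T&0\\ 0&\widetilde C_e\,b_eb_e^T\end{pmatrix}.
\]
The vectors $b_e$ are supported in $U$ and have zero sum, so $\sum_e A_e$ has rank at most $2(|U|-1)$.
Let $x_e\geq 0$ satisfy $\sum_e x_eA_e\succeq\sum_e A_e$.
Define $C'_e:=x_eC_e$ for $e\in E_C(U)$ and $C'_e:=C_e$ otherwise.
Then $\Rob[C']\leq\Rob[C]<+\infty$, and the minimality of $C$ forces $\Emet[C']\geq\Emet[C]$.
This is \eqref{eq:optimal}.
Theorem \ref{thm:matrix} now gives the first bound in \eqref{eq:upper}, and \eqref{eq:NW} gives the second.
\end{proof}

\begin{remark}
The average of $\Ekin$ over a distribution of vectors $S$ is monotone, which covers the fluctuating sources of \cite{Corson,KSM}.
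So is the mean effective resistance considered in \cite{Tovar}, a multiple of the trace of the inverse of $\Lap[C]$ on $\R^V_0$.
By scaling, a network that minimizes this resistance under a budget on $\Emet$ also minimizes $\Emet$ among all networks of no larger resistance.
Theorem \ref{thm:upper} applies, with $\Rob$ equal to zero on the latter set and to $+\infty$ off it.
\end{remark}

\subsection{Local minimizers and the case $\gamma=1$}

In the unconstrained model with $\gamma<1$, local minimizers are loop-free as well \cite[Section 3.1]{HV},
and for $\gamma=1$ there is always a loop-free minimizer \cite[Theorem 2]{HV}.
Neither statement has a counterpart for robust networks.

\begin{proposition}\label{prop:dense}
Let $G$ be the complete graph on $n$ distinct points of a Euclidean space, and let $L_{ij}$ be their distances.
Let $S\in\R^V_0$, $\nu>0$ and $0<\gamma\leq 1$. For all sufficiently large $\mu$, the network $\bar C$ with $\bar C_e=\mu/n$
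for all $e\in E$ is a strict local minimizer of \eqref{eq:P}. For $\gamma=1$ it is the unique global minimizer.
\end{proposition}

\begin{proof}
By a theorem of Schoenberg \cite{Schoenberg}, the distance matrix $L=(L_{ij})$ of distinct points
is negative definite on $\R^V_0$. Choose $\beta>0$ with $x^TLx\leq-\beta\Norm{x}^2$ for $x\in\R^V_0$.
Let $P$ be the pressures for unit conductivities, and let $Z$ be the symmetric matrix with zero diagonal and
off-diagonal entries $Z_{ij}:=(P_i-P_j)^2/L_{ij}$.
With $c:=\mu/n$, the pressures for $\bar C$ are $P/c$.
Near $\bar C$ we have $\Ekin[C]=S^T\Lap[\widetilde C]^{-1}S$, with the inverse taken on $\R^V_0$, and differentiation gives
\[
   \frac{\partial\E}{\partial C_e}[\bar C]=\nu c^{\gamma-1}L_e-c^{-2}Z_e .
\]

The matrix $\Lap[\bar C]$ is $\mu$ times the orthogonal projection onto $\R^V_0$.
Hence $\bar C\in\Cset_\mu$, and for any $C=\bar C+y\in\Cset_\mu$ the matrix $\Lap[y]$ is positive semidefinite with range in $\R^V_0$.
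In particular, $\max_e|y_e|\leq\tr\Lap[y]$.
For a symmetric matrix $K$ with zero diagonal, $\sum_eK_ey_e=-\frac12\tr(K\Lap[y])$.
Writing $\Norm{Z}$ for the operator norm, we get
\[
   \nabla\E[\bar C]\cdot y\geq\frac12\left(\nu\beta c^{\gamma-1}-\Norm{Z}c^{-2}\right)\tr\Lap[y].
\]
If $c^{1+\gamma}>\Norm{Z}/(\nu\beta)$, the right-hand side is at least a positive constant times $\max_e|y_e|$.
Therefore $\bar C$ is a strict local minimizer.
For $\gamma=1$ the energy is convex, so $\E[C]\geq\E[\bar C]+\nabla\E[\bar C]\cdot y>\E[\bar C]$ whenever $y\neq 0$.
\end{proof}

Here $\arb[\bar C]=\lceil n/2\rceil$. Equal conductivities in the presence of asymmetric sources were observed
for a triangle in \cite[Section 4.2]{HV}. Proposition \ref{prop:dense} shows that, for $\gamma=1$ and strong enough robustness,
they occur on every Euclidean complete graph.

\section{Optimality of the exponent}\label{sec:lower}

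\begin{theorem}\label{thm:lower}
Let $n\geq 2$ and $0<\gamma<1$, and put $\kappa:=\min\{n,(1-\gamma)^{-3}\}$.
There are a connected graph $G$ on $n$ vertices, lengths $L$ and sources $S$ such that
every global minimizer $C$ of \eqref{eq:P} with $\mu=\nu=1$ satisfies
\[
   \arb[C]\geq 10^{-9}\kappa .
\]
If $n\leq 2^{1/(250(1-\gamma))}$, then moreover $C$ has at least $10^{-9}\kappa n$ active edges.
\end{theorem}

Together with Theorem \ref{thm:upper} and the trivial bound $\arb[C]\leq n$, this answers the question in the title.

\begin{corollary}
For $n\geq 2$ and $0<\gamma<1$, the largest arboricity of a global minimizer of \eqref{eq:P}, over all data on $n$ vertices,
lies between $10^{-9}$ and $10^5$ times $\min\{n,(1-\gamma)^{-3}\}$.
\end{corollary}

By Remark \ref{rem:onescale} we need a minimizer with many scales.
We first show that the pumping energy can be used to give the vertices arbitrary masses in the Fiedler constraint.
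We then solve one problem with such masses exactly, and finish the proof in Section \ref{subsec:end}.

\subsection{Vertices with masses}

Let $G_0=(V_0,E_0)$ be a connected graph with at least two vertices, with lengths $L_e>0$ and masses $\rho\in(0,\infty)^{V_0}$.
Let $\f_\rho[C]$ be the second smallest eigenvalue of $\diag(\rho)^{-1/2}\Lap[C]\diag(\rho)^{-1/2}$.
It is continuous in $(\rho,C)$. The condition $\f_\rho[C]\geq 1$ says that $\Lap[C]-\diag(\rho)$
has at most one negative eigenvalue, or equivalently that
\begin{equation}\label{eq:poincare}
   x^T\Lap[C]x\geq\sum_{i\in V_0}\rho_ix_i^2\qquad\mbox{whenever}\quad\sum_{i\in V_0}\rho_ix_i=0 .
\end{equation}
We consider the auxiliary problem
\begin{equation}\label{eq:aux}
   \mbox{minimize }\ \mathcal{M}[C]:=\sum_{e\in E_0}L_eC_e^\gamma
   \quad\mbox{over}\quad \{C\in[0,\infty)^{E_0};\ \f_\rho[C]\geq 1\}.
\end{equation}

\begin{lemma}\label{lem:masses}
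Assume that \eqref{eq:aux} has a unique global minimizer $D$, and that $D_e>0$ for all $e\in E_0$.
Then for every $n\geq 2|V_0|$ there is an instance of \eqref{eq:P} with $\mu=\nu=1$, on a graph with $n$ vertices containing $G_0$,
such that all edges of $G_0$ are active in every global minimizer.
\end{lemma}

\begin{proof}
Multiplying $\rho$ by a positive constant multiplies $D$ by the same constant, so we may assume $\rho_i>n$ for all $i$.
Attach $k_i\geq 1$ new pendant vertices to each $i\in V_0$, so that the total number of vertices is $n$.
All new edges get the same length $\Lambda$, to be chosen large.
For a pendant vertex $l$ attached to $i$, which we write as $l\sim i$, set
\[
   h_l:=\frac{\rho_i-1}{\rho_i-1-k_i}>1,\qquad S_l:=h_l^{(1+\gamma)/2},
\]
and let $S_i:=-\sum_{l\sim i}S_l$ for $i\in V_0$.

We write a network as $C=(C^0,c)$, where $C^0$ is its restriction to $E_0$ and $c_l$ is the conductivity of the edge at $l$.
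If $\f[C]\geq 1$, then all $c_l$ are positive, and the Kirchhoff law is solved by $P_i=0$ on $V_0$ and $P_l=\Lambda S_l/c_l$.
Consequently,
\[
   \E[C]=\Lambda\sum_l\psi_l(c_l)+\frac1\gamma\,\mathcal{M}[C^0],
   \qquad \psi_l(s):=\frac{h_l^{1+\gamma}}{s}+\frac{s^\gamma}{\gamma}.
\]
The function $\psi_l$ is strictly decreasing on $(0,h_l]$ and strictly increasing on $[h_l,\infty)$.

Suppose that all $c_l>1$. The block of $\Lap[C]-I$ indexed by the pendant vertices is $\diag(c_l-1)$, which is positive definite.
Its Schur complement is
\[
   \Lap[C^0]-\diag(\rho(c)),\qquad\mbox{where}\quad \rho_i(c):=1+\sum_{l\sim i}\frac{c_l}{c_l-1}.
\]
The Schur complement has the same number of negative eigenvalues as $\Lap[C]-I$. Thus, when all $c_l>1$,
\begin{equation}\label{eq:schur}
   \f[C]\geq 1\quad\Longleftrightarrow\quad \f_{\rho(c)}[C^0]\geq 1 .
\end{equation}
By construction $\rho(h)=\rho$, so $(D,h)$ is admissible. Every global minimizer $(C^0,c)$ therefore satisfies
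\[
   \gamma\Lambda\sum_l\bigl(\psi_l(c_l)-\psi_l(h_l)\bigr)+\mathcal{M}[C^0]\leq\mathcal{M}[D].
\]
Along any sequence of global minimizers with $\Lambda\to\infty$, it follows that $c\to h$ and that $C^0$ stays bounded.
By \eqref{eq:schur} and continuity, each limit point of $C^0$ is admissible in \eqref{eq:aux}, and its cost is at most $\mathcal{M}[D]$.
Hence $C^0\to D$. As $D$ is positive, the claim holds for all sufficiently large $\Lambda$.
\end{proof}

\subsection{A complete bipartite graph with many scales}

Let $J\geq 2$ and $N$ be integers with $J^3\leq N\leq 2^JJ^3$.
Let $G_0$ be the complete bipartite graph with vertex classes $X$ and $Y=Y_1\cup\dots\cup Y_J$,
where $|X|=N$ and the sets $Y_j$ are disjoint with $|Y_j|=J^2$.
The letters $u$ and $v$ will denote elements of $X$ and $Y$, respectively.
For $v\in Y_j$ we put $D_v:=2^{-j}$, and we define conductivities, lengths and masses by
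\begin{equation}\label{eq:data}
   D_{uv}:=D_v,\qquad L_{uv}:=D_v^{\,\eps},\qquad \rho_u:=\sum_{v\in Y}D_v,\qquad \rho_v:=ND_v .
\end{equation}
For $x\in\R^{V_0}$ let $\alpha(x):=\sum_u x_u$ and $\beta(x):=\sum_v D_vx_v$. Then
\begin{equation}\label{eq:LapD}
   x^T\Lap[D]x=\sum_{i\in V_0}\rho_ix_i^2-2\alpha(x)\beta(x),
   \qquad
   \sum_{i\in V_0}\rho_ix_i=\Bigl(\sum_vD_v\Bigr)\alpha(x)+N\beta(x).
\end{equation}
If the second expression vanishes, then $\alpha(x)\beta(x)\leq 0$. So $D$ satisfies \eqref{eq:poincare} and is admissible in \eqref{eq:aux}.
It satisfies \eqref{eq:poincare} with equality on a subspace of codimension two in $\R^{V_0}$,
and this severely restricts its admissible perturbations.
The first estimate below is in the spirit of the lower bounds for sparsifiers in \cite{BSS,ST}.
The second one controls the exchange of conductivity between different scales.

\begin{lemma}\label{lem:rigid}
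Let $\f_\rho[C]\geq 1$, and put $y:=C-D$, $T:=\sum_{u,v}y_{uv}$ and $r_u:=\bigl(\sum_v y_{uv}^2\bigr)^{1/2}$. Then
\[
   \sum_{u}r_u\leq 13\,T,
   \qquad\mbox{and}\qquad
   \sum_{u}\Bigl|\sum_{v\in I}y_{uv}\Bigr|\leq 13\,T\quad\mbox{for every } I\subseteq Y .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:poincare} and \eqref{eq:LapD},
\begin{equation}\label{eq:ypos}
   \sum_{u,v}y_{uv}(x_u-x_v)^2\geq 0\qquad\mbox{whenever}\quad\alpha(x)=\beta(x)=0 .
\end{equation}
Let $\sigma_i$ be the sum of $y$ over the edges at the vertex $i$.
If $i\neq i'$ belong to the same one of the sets $X,Y_1,\dots,Y_J$,
then \eqref{eq:ypos}, applied to the difference of their coordinate vectors, gives $\sigma_i+\sigma_{i'}\geq 0$.
Each of these sets has at least four elements.
If it contains a vertex with $\sigma_i=-a<0$, then all its other vertices have $\sigma_{i'}\geq a$,
and the sum of $\sigma$ over the set is at least $2a$.
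In every case, the sum of $|\sigma|$ over the set is at most twice the sum of $\sigma$. Therefore
\begin{equation}\label{eq:degrees}
   \sum_u|\sigma_u|\leq 2T,\qquad\sum_v|\sigma_v|\leq 2T .
\end{equation}

Now let $\xi_u$ and $\eta_v$ be vectors of norm at most one in a Euclidean space.
Let $\bar\xi$ be the mean of the $\xi_u$, and let $\bar\eta$ be the mean of the $\eta_v$ with weights proportional to $D_v$.
The vectors $\xi_u':=\xi_u-\bar\xi$ and $\eta_v':=\eta_v-\bar\eta$ have norm at most two,
and \eqref{eq:ypos} applies to each of their coordinates. Summing over the coordinates, we get
\[
   2\sum_{u,v}y_{uv}\langle\xi_u',\eta_v'\rangle
   \leq\sum_u\sigma_u\Norm{\xi_u'}^2+\sum_v\sigma_v\Norm{\eta_v'}^2\leq 16\,T .
\]
Using \eqref{eq:degrees} once more,
\[
   \sum_{u,v}y_{uv}\langle\xi_u,\eta_v\rangle
   =\sum_{u,v}y_{uv}\langle\xi_u',\eta_v'\rangle
    +\sum_u\sigma_u\langle\xi_u,\bar\eta\rangle
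    +\sum_v\sigma_v\langle\bar\xi,\eta_v\rangle
    -T\langle\bar\xi,\bar\eta\rangle
   \leq 13\,T .
\]
For the first claim, let $\eta_v$ be the coordinate vectors of $\R^Y$ and let $\xi_u:=(y_{uv})_{v\in Y}/r_u$, with $\xi_u:=0$ if $r_u=0$.
For the second, let $\eta_v\in\{0,1\}$ be the indicator of $v\in I$, and let $\xi_u$ be the sign of $\sum_{v\in I}y_{uv}$.
\end{proof}

\begin{proposition}\label{prop:bipartite}
If $0<1-\gamma\leq 1/(250J)$, then $D$ is the unique global minimizer of \eqref{eq:aux} with the data \eqref{eq:data}.
\end{proposition}

\begin{proof}
Let $C$ be admissible with $\mathcal{M}[C]\leq\mathcal{M}[D]$, and let $y$, $T$ and $r_u$ be as in Lemma \ref{lem:rigid}.
We have to show that $y=0$. We have $L_{uv}D_v^\gamma=D_v$, and the inequality $s^{-\eps}\geq 1-\eps\log s$ gives
\[
   L_{uv}C_{uv}^\gamma\geq C_{uv}-\eps\,C_{uv}\log\frac{C_{uv}}{D_v},
\]
with the convention $0\log 0=0$. Summation over the edges leads to
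\begin{equation}\label{eq:TH}
   T\leq\eps\sum_uH_u,\qquad\mbox{where}\quad H_u:=\sum_vC_{uv}\log\frac{C_{uv}}{D_v}.
\end{equation}
We shall bound $\sum_u H_u$ by a multiple of $JT$.

If $r_u=0$, then $H_u=0$. Fix $u$ with $r_u>0$ and put $\theta:=r_u/J$.
For $D_v\geq\theta$, the inequality $\log s\leq s-1$ gives
\[
   C_{uv}\log\frac{C_{uv}}{D_v}\leq y_{uv}+\frac{y_{uv}^2}{D_v}\leq y_{uv}+\frac{y_{uv}^2}{\theta}.
\]
For $D_v<\theta$, the same inequality and $C_{uv}^2\leq 2y_{uv}^2+2D_v^2$ give
\[
   C_{uv}\log\frac{C_{uv}}{\theta}\leq\frac{C_{uv}^2}{\theta}-C_{uv}\leq\frac{2y_{uv}^2}{\theta}+D_v-y_{uv}.
\]
We add $(y_{uv}+D_v)\log(\theta/D_v)$ to both sides and use $1+\log s\leq 2\sqrt s$, to obtain in this case
\[
   C_{uv}\log\frac{C_{uv}}{D_v}\leq\Bigl(\log\frac{\theta}{D_v}-1\Bigr)y_{uv}+\frac{2y_{uv}^2}{\theta}+2\sqrt{\theta D_v}.
\]
Now $\sum_v 2y_{uv}^2/\theta=2Jr_u$, and summing a geometric series shows that
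\[
   \sum_{v:\,D_v<\theta}2\sqrt{\theta D_v}\leq\frac{2J^2\theta}{1-2^{-1/2}}\leq 7Jr_u .
\]
Altogether,
\begin{equation}\label{eq:Hu}
   H_u\leq 9Jr_u+\sum_{j=1}^J\lambda_j\sum_{v\in Y_j}y_{uv},
   \qquad
   \lambda_j:=\begin{cases}1&\mbox{if } 2^{-j}\geq\theta,\\ \log(2^j\theta)-1&\mbox{if } 2^{-j}<\theta.\end{cases}
\end{equation}

The coefficients $\lambda_j$ depend on $u$, but they obey uniform bounds.
Two consecutive ones differ by $0$ or by $\log 2$, unless $2^{-j}<\theta\leq 2^{1-j}$.
In that case $\lambda_{j-1}=1$ and $-1<\lambda_j<0$. Hence $|\lambda_j-\lambda_{j-1}|\leq 2$ for $2\leq j\leq J$.
To estimate $\lambda_1$, note that
\[
   \mathcal{M}[C]\leq\mathcal{M}[D]\leq NJ^2\leq 2^JJ^5,\qquad L_{uv}\geq 2^{-\eps J}\geq\frac12,\qquad\gamma\geq\frac12 .
\]
Thus $C_{uv}$, and with it $|y_{uv}|$, is at most $4^{J+1}J^{10}$. Since $|Y|=J^3$, we get $\theta\leq 4^{J+1}J^{21/2}$.
With $J\geq 2$ and $\log J\leq 0.37J$, it follows that
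\[
   \log(2\theta)\leq(2J+3)\log 2+\tfrac{21}{2}\log J\leq 7J,
\]
and therefore $|\lambda_1|\leq 7J$.

Let $s_{u,j}$ be the sum of $y_{uv}$ over $v\in Y_j\cup\dots\cup Y_J$.
After summation by parts, the last sum in \eqref{eq:Hu} equals $\lambda_1s_{u,1}+\sum_{j=2}^J(\lambda_j-\lambda_{j-1})s_{u,j}$.
Hence, for every $u\in X$,
\[
   H_u\leq 9Jr_u+7J|s_{u,1}|+2\sum_{j=2}^J|s_{u,j}| .
\]
We sum over $u$ and apply Lemma \ref{lem:rigid} to each term, which gives $\sum_uH_u\leq 18\cdot 13\,JT=234\,JT$.
Since $T\geq 0$ and $234\,\eps J<1$, inequality \eqref{eq:TH} implies $T=0$.
By Lemma \ref{lem:rigid} again, all $r_u$ vanish, and $C=D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{subsec:end}

\begin{proof}
We choose
\[
   J:=\left\lfloor\min\left\{\Bigl(\frac n4\Bigr)^{1/3},\ \frac{1}{250\,\eps}\right\}\right\rfloor .
\]
If $J\leq 1$, then $\kappa\leq 500^3$, so $10^{-9}\kappa\leq 1/8$.
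Any instance will do, because admissible networks are connected.

Let $J\geq 2$. Then $J^3\geq\min\{n/32,(500\,\eps)^{-3}\}\geq 8\cdot 10^{-9}\kappa$. Put
\[
   N:=\min\left\{\lfloor n/2\rfloor-J^3,\ 2^JJ^3\right\}.
\]
From $n\geq 4J^3$ we obtain $J^3\leq N\leq 2^JJ^3$, and clearly $2(N+J^3)\leq n$.
Proposition \ref{prop:bipartite} and Lemma \ref{lem:masses} provide an instance on $n$ vertices
in which every global minimizer $C$ contains all $NJ^3$ edges of $G_0$.
By \eqref{eq:NW} with $U=X\cup Y$,
\[
   \arb[C]\geq\frac{NJ^3}{N+J^3}\geq\frac{J^3}{2}\geq 10^{-9}\kappa .
\]

Finally, let $n\leq 2^{1/(250\eps)}$. We claim that $N\geq n/8$.
On the one hand, $\lfloor n/2\rfloor-J^3\geq\frac12\lfloor n/2\rfloor\geq n/8$.
On the other hand, if $J=\lfloor(n/4)^{1/3}\rfloor$, then $2^JJ^3\geq 4J^3\geq n/8$,
and otherwise $2^JJ^3\geq 2^{J+1}\geq 2^{1/(250\eps)}\geq n$.
The number of active edges is therefore at least $NJ^3\geq 10^{-9}\kappa n$.
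\end{proof}

\begin{remark}
The lengths in Theorem \ref{thm:lower} can be taken to be distances between points of the plane, with edges allowed to cross.
Place the vertices of $X$ within distance $1/\Lambda$ of the origin, each $v\in Y$ at distance $D_v^{\,\eps}$ from the origin,
and each pendant vertex at distance $\Lambda$ from its neighbor.
As $\Lambda\to\infty$, the lengths on $G_0$ converge to those in \eqref{eq:data},
which suffices for the limit argument in Lemma \ref{lem:masses}.
\end{remark}

\begin{remark}
For fixed $\gamma$ and $n\to\infty$, the dense part of our examples occupies a vanishing fraction of the vertices.
In this limit the order of the worst-case arboricity remains $(1-\gamma)^{-3}$,
but we do not know whether the average degree can be of this order as well.
\end{remark}

\section{Appendix}\label{sec:app}

The following lemma is the lower barrier argument of Batson, Spielman and Srivastava \cite{BSS}.
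The treatment of matrices of arbitrary rank follows \cite{CHS}, and the dimension is replaced by a trace as in \cite{KMST,CNW}.
We claim no novelty for it, and include a proof because we need this precise form, with equal weights.

\begin{lemma}\label{lem:barrier}
Let $(B_e)_{e\in F}$ be a finite family of positive semidefinite matrices, let $(q_e)_{e\in F}$ be a probability vector,
and let $R$ be positive definite. Put $M:=\sum_eq_eB_e$ and $\phi:=\tr(MR^{-1})$.
For every integer $k>2\phi$ there are nonnegative integers $k_e$ with sum $k$ such that
\[
   R+\frac{1}{k-2\phi}\sum_{e\in F}k_eB_e\succeq M .
\]
\end{lemma}

\begin{proof}
Let $\tau:=1/(k-2\phi)$ and $\Phi(K):=\tr(MK^{-1})$. Call $K$ \emph{good} if it is positive definite and $\Phi(K)\leq\phi$.
We show that for every good $K$ there is $e\in F$ such that $K-M/k+\tau B_e$ is good.
The lemma follows by taking $k$ such steps, starting from $K=R$.

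A good matrix satisfies $M\preceq\phi K$, so $Z:=K-M/k\succeq K/2$. Thus $Z$ is positive definite and $\Phi(Z)\leq 2\phi$.
Put $H_e:=Z^{-1/2}B_eZ^{-1/2}$ and $H:=\sum_eq_eH_e=Z^{-1/2}MZ^{-1/2}$, so that $\tr H=\Phi(Z)$.
Since $(I+H/k)^{-1}\succeq I-H/k$,
\begin{equation}\label{eq:shift}
   \Phi(K)=\tr\bigl(H(I+H/k)^{-1}\bigr)\geq\tr H-\frac{\tr(H^2)}{k}.
\end{equation}
Since $(I+\tau H_e)^{-1}\preceq I-H_e/(\tau^{-1}+\tr H_e)$,
\[
   \Phi(Z+\tau B_e)=\tr\bigl(H(I+\tau H_e)^{-1}\bigr)\leq\tr H-\frac{\tr(HH_e)}{\tau^{-1}+\tr H_e}.
\]
With respect to the weights $q_e$, the numerator of the last fraction has mean $\tr(H^2)$,
and the denominator has mean $k-2\phi+\tr H\leq k$.
For some $e$ the fraction is therefore at least $\tr(H^2)/k$.
For this $e$, \eqref{eq:shift} gives $\Phi(Z+\tau B_e)\leq\Phi(K)\leq\phi$.
\end{proof}

\end{document}
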